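# An exact threshold for learning directed acyclic graphical structures from gene-by-gene residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Gene networks are often adjusted for genetic markers in two stages. Each expression trait is regressed on the markers, and a graph is learned from the residuals. When markers outnumber individuals, lasso and ridge residuals are known to have biased correlations. We ask whether a better first stage could remove the problem.

**Results:** We consider every first stage that treats the genes separately, linear or not, followed by the original PC-algorithm at a level that does not depend on the expression data. There are $n$ individuals, $q$ independent Gaussian markers with $q/n\to\phi$, and polynomially many genes, $p\gg n^2$. The errors follow a well-conditioned Gaussian directed acyclic graph of bounded degree. Suppose that, in the tests the algorithm can need, nonzero partial correlations are at least $c$ in size and genetic variance is at most $h$ times error variance. We prove that the threshold for uniform recovery of the equivalence class is

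$$c^*=2h\,(1-\phi^{-1/2})_+^2 .$$

Below $c^*$, every such procedure has worst-case success probability at most $1/2+o(1)$. Above it, keeping only the last few genotype principal components gives consistency. The loss comes from the two-stage design: if $q\log n=o(n^2)$, a known moment estimator that forms no residuals succeeds for every fixed $c>0$. If $1<\phi<\infty$ and each gene has at most $s=\lfloor n^\nu\rfloor$ active markers, $1/2<\nu<1$, the two-stage threshold is $s/n$ up to logarithmic factors. In that case no first stage estimates correlations at a better worst-case order than the lasso.

## 1 Introduction

Two genes may be co-expressed because one regulates the other, or because both respond to the same genetic variants. Genetical genomics data help to separate these explanations through the model $Y=XB+E$, in which the network is carried by the covariance of $E$. Cai *et al.* (2013) and Yin and Li (2013) estimated undirected networks by fitting $B$ and analysing the residuals.

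Gao and Cui (2015) extended this approach to directed acyclic graphs (DAGs). Their covariate-adjusted PC-algorithm, caPC, fits one lasso per gene and passes the residuals to the PC-algorithm. Their theory keeps the number of markers $q$ fixed, and they conclude that first-stage errors matter little. Their applications, however, have about twenty or more markers per individual. The same design is also used with mixed-model residuals (Kruijer *et al.*, 2020).

Later work studies particular first stages. Chen *et al.* (2016) showed that lasso adjustment is asymptotically harmless when $B$ is very sparse. Celentano and Montanari (2021) and Tan *et al.* (2022) described the bias of lasso, ridge and elastic-net residual covariances when $q$ is proportional to $n$, and corrected it at the level of the covariance matrix.

Minimax theory does not explain this bias. With known marker covariance, an error variance can be estimated at rate $\sqrt{n+q}/n$ without any sparsity (Dicker, 2014; Verzelen and Gassiat, 2018). The closest general obstruction that we know follows from LaMotte (1973): if the kinship matrix is nonsingular, no nonnegative quadratic form is unbiased for the error variance. That statement concerns linear residuals and unbiasedness. It leaves open whether a nonlinear first stage could succeed, and whether biased correlations could still give the right graph.

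This motivates our question: *how weak an edge can be learned from gene-by-gene residuals if the first stage is chosen as well as possible?* We find the threshold, with its constant, over all measurable first stages in the setting of Section 2. To our knowledge, no lower bound for this class of procedures has been given before. Ours holds even where the graph can be recovered from the same data in polynomial time.

Section 2 describes the model and the procedures. Section 3 states the results, Section 4 evaluates the threshold numerically, and Section 5 is a discussion. All proofs are in the Supplementary material.

## 2 Model and estimation

### 2.1 Background

Markov equivalent DAGs are represented by one completed partially directed acyclic graph (CPDAG). We use the original PC-algorithm (Spirtes *et al.*, 2000; Kalisch and Bühlmann, 2007).

The algorithm starts from the complete graph. At order $0,1,2,\dots$, it examines each remaining edge $j-k$ and the sets $S$ of that size among the other current neighbours of $j$, or of $k$. It deletes the edge as soon as the sample partial correlation given $S$ is not significant. It then orients edges using the recorded separating sets.

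With Fisher's test, choosing the level $\alpha_n$ amounts to choosing a cutoff $t\in[0,1)$ for absolute marginal correlations. The cutoffs at other bounded orders are $t(1+o(1))$.

### 2.2 Covariate-adjusted Gaussian graphical model

Let $Y=XB+E$, where $Y$ is $n\times p$ with columns $y^j$ and $B$ is $q\times p$ with columns $B_j$. The entries of $X$ are independent $N(0,1)$. The rows of $E$ are independent $N(0,\Sigma)$ and independent of $X$. Throughout, we assume the following.

**(C1)** $q/n\to\phi\in(0,\infty]$, $\;p/n^2\to\infty$, and $p=O(n^a)$ for some fixed $a$.

Write $K=XX^T/q$ for the kinship matrix, and put $\ell=(1-\phi^{-1/2})_+^2$.

Fix $d\ge1$, $\kappa\in(0,1/2]$ and $h>0$, and let $0<c\le1-\kappa$. For a DAG $G$, call $(j,k,S)$ a *relevant triple* if $j\ne k$, $\;j,k\notin S$, $\;|S|\le d$, and no proper subset of $S$ d-separates $j$ and $k$. These triples include all the tests reached by an error-free PC-algorithm. Let $\rho_{jk|S}$ be the partial correlation under $\Sigma$, and put

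$$\Sigma_{j|S}=\Sigma_{jj}-\Sigma_{jS}\Sigma_{SS}^{-1}\Sigma_{Sj},\qquad B_{j|S}=B_j-B_S\Sigma_{SS}^{-1}\Sigma_{Sj}.$$

The class $\mathcal M(c,h)$ consists of all $(G,\Sigma,B)$ that satisfy the following conditions.

**(C2)** $G$ has maximum degree at most $d$, and $N(0,\Sigma)$ is Markov to $G$. The matrix $\Sigma$ has unit diagonal and smallest eigenvalue at least $\kappa$.

**(C3)** For every relevant triple, either $S$ d-separates $j$ and $k$, or $|\rho_{jk|S}|\ge c$.

**(C4)** For every relevant triple, $\|B_{j|S}\|^2\le h\,\Sigma_{j|S}$.

Condition (C4) says that the traits being tested have heritability at most $h/(1+h)$. If $G$ consists of disjoint edges and isolated vertices, it reduces to $\|B_j\|^2\le h$. Our lower bounds use only such graphs. The subclass in which every $B_j$ has at most $s$ nonzero entries is denoted by $\mathcal M_s(c,h)$.

The worst-case success probability of an estimator is

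$$\Pi_n(\hat G;\mathcal M)=\inf_{(G,\Sigma,B)\in\mathcal M}\mathbf P(\hat G\text{ is the CPDAG of }G).$$

### 2.3 Two-stage estimation procedures

A *first stage* is any family of measurable maps producing unit vectors

$$u_j=f_j(y^j,X)\in\mathbb R^n,\qquad j=1,\dots,p.$$

We view $u_j$ as the normalized residual of gene $j$, and put $r_{jk}=\langle u_j,u_k\rangle$. The maps may differ between genes and may use external randomness. Examples include the lasso, nonconvex penalties, single-trait mixed models, cross-fitting and neural networks, each with any tuning based on that gene's own data.

A *second stage* is any graph estimator $\hat G$ for which there is a cutoff $t=t(X)\in[0,1)$ with two properties.

**(T1)** If $\hat G$ has no edges, then $|r_{jk}|\le t$ for all $j\ne k$.

**(T2)** If the edge $j-k$ is a connected component of $\hat G$, then $|r_{jk}|\ge t$.

The PC-algorithm satisfies (T2) by its marginal tests. It satisfies (T1) because a deletion at positive order needs another edge to be present, so the last edge cannot be deleted in this way. Thus caPC is a two-stage procedure in our sense.

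The graphical lasso applied to $(r_{jk})$ with penalty $t$ also qualifies, because its components are those of the graph $\{|r_{jk}|>t\}$ (Mazumder and Hastie, 2012). On the graphs used in our lower bounds, its undirected target coincides with the CPDAG.

One first stage plays a special role. Let $m=\lfloor\sqrt n\rfloor$, and let $U$ contain orthonormal eigenvectors of $K$ for its $m$ smallest eigenvalues. The *trailing-component adjustment* takes $u_j\propto UU^Ty^j$.

## 3 Theoretical results

We begin with two genes that share one genetic effect. Fix $\mu\in\mathbb R^n$ and a covariance matrix $\Lambda$. Let $\mathbf Q_\theta$ be the law of

$$y=\mu+g+\epsilon,\qquad y'=\mu+g+\epsilon'.$$

Here $g\sim N(0,\Lambda)$ is independent of the jointly Gaussian vectors $\epsilon,\epsilon'\sim N(0,I_n)$, and $\operatorname{Cov}(\epsilon,\epsilon')=-\theta I_n$. The genes are joined by an edge if $\theta>0$ and are not joined if $\theta=0$.

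**Lemma 1.** *Suppose that $0<c<1$ and $c\le2\lambda_{\min}(\Lambda)$. Every bounded measurable map $F$ into a separable Hilbert space satisfies*

$$\mathbf E_c\langle F(y),F(y')\rangle\le\mathbf E_0\langle F(y),F(y')\rangle .$$

**Lemma 2.** *Under the same assumptions, let $f_1,\dots,f_N$ be measurable maps into the unit sphere of $\mathbb R^n$. Let $J,J'$ be uniform on $\{1,\dots,N\}$, independent of each other and of $(y,y')$, and put $r=\langle f_J(y),f_{J'}(y')\rangle$. For every $t\in[0,1)$,*

$$\mathbf Q_0(|r|>t)+\mathbf Q_c(|r|<t)\ge\delta_n:=\frac1{1120\,n^2}.$$

**Lemma 3.** *There are absolute constants $A\ge1$, $C$ and $C_1,C_2,\dots$ with the following property. For $v,T>0$ with $vT^2\le1$, there are random variables $b,\zeta$ such that*

$$\mathbf P(b\ne0)\le AvT^2,\qquad \mathbf E|Tb|^M\le C_M\quad(M=1,2,\dots),$$

*and, for every $\sigma\ge1/T$,*

$$d_{\rm TV}\big(b+\sigma W,\ \zeta+\sqrt v\,Z+\sigma W\big)\le Ce^{-\sigma^2T^2/3}.$$

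*Here $W,Z$ are standard normal and independent of each other and of $b,\zeta$.*

Lemma 1 with $F=ff^T$ shows that, after any common adjustment $f$, the pair without an edge has at least as large a mean squared correlation as the pair with one. This holds for every $n$. Lemma 2 shows that no cutoff separates the two cases, even if the adjustment is gene-specific or places almost all correlations next to the cutoff. Lemma 3 shows that, in noise, a sparse effect can imitate one with a Gaussian component.

**Theorem 1.** *Assume (C1), let $c$ be fixed, and put $c^*=2h\ell$.*

*(a) If $c<c^*$, every two-stage procedure satisfies $\limsup_n\Pi_n(\hat G;\mathcal M(c,h))\le1/2$.*

*(b) If $c>c^*$, the trailing-component adjustment followed by the PC-algorithm with cutoff $c/\{2(1+h\ell)\}$ satisfies $\Pi_n(\hat G;\mathcal M(c,h))\to1$.*

*(c) If $c>2h$, the PC-algorithm on the unadjusted data, with cutoff $c/\{2(1+h)\}$, satisfies $\Pi_n(\hat G;\mathcal M(c,h))\to1$.*

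The threshold does not depend on $d$ or $\kappa$, and it becomes positive exactly when $\phi>1$. If $q/n\to\infty$, no first stage has a better threshold than making no adjustment. If $h=1$ and $\phi\ge12$, then $c^*>1$, so no edge strength is sufficient.

Part (a) uses the distribution of $X$ only through $\lambda_{\min}(K)\ge\ell-o_P(1)$. For $1<\phi<\infty$, it therefore also holds for independent, identically distributed standardized genotypes with a fixed law (Bai and Yin, 1993).

The next theorem treats the sparse effects for which caPC was designed.

**Theorem 2.** *Assume (C1) with $1<\phi<\infty$, and let $s=\lfloor n^\nu\rfloor$ with $1/2<\nu<1$. There are positive constants $k_1,\dots,k_4$, not depending on $n$, such that the following hold.*

*(a) If $c_n\le k_1s/(n\log n)$, every two-stage procedure satisfies $\limsup_n\Pi_n(\hat G;\mathcal M_s(c_n,h))\le1/2$.*

*(b) For $c\le1/2$ and large $n$, every first stage satisfies*

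$$\sup_{\mathcal M_s(c,h)}\mathbf E|r_{12}-\Sigma_{12}|\ge k_2\,\frac{s\log n}{n}.$$

*(c) The suitably tuned lasso has worst-case error at most $k_3s\log n/n$ in (b). If $c_n\ge k_4s\log n/n$, caPC with cutoff $c_n/2$ satisfies $\Pi_n(\hat G;\mathcal M_s(c_n,h))\to1$.*

Part (c) is a standard consequence of lasso theory. Together with (b), it shows that the first stage of caPC estimates correlations at the best order available to any first stage.

For comparison, consider the moment estimator of Dicker (2014), in the multivariate form of Tan *et al.* (2022):

$$\tilde\Sigma=n^{-2}\,Y^T\{(n+q)I_n-XX^T\}Y .$$

**Proposition.** *Assume (C1) and $\varepsilon_n:=\sqrt{(n+q)\log n}/n\to0$. If $c_n\ge C'\varepsilon_n$ for a large enough constant $C'$, the PC-algorithm applied to $\tilde\Sigma$ with cutoff $c_n/2$ satisfies $\Pi_n(\hat G;\mathcal M(c_n,h))\to1$.*

The concentration behind this proposition is known (Verzelen and Gassiat, 2018). We include it to show that the lower bounds measure the cost of forming residuals. For $1<\phi<\infty$, edges of order $\sqrt{\log n/n}$ can be learned from the data. Gene-by-gene residuals require constant strength for dense effects, and strength $n^{\nu-1+o(1)}$ for sparse ones.

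## 4 Numerical illustration

Table 1 evaluates $c^*$ at several ratios $q/n$ used by Gao and Cui (2015). It shows only the size of the formula. It is not a simulation, and it does not assess their analyses, which had fewer genes than (C1) requires and used sparse effects or preselected markers.

**Table 1.** The threshold at selected numbers of markers per individual

| $n$ | $q$ | $\ell$ | $c^*$, heritability 20% | $c^*$, heritability 50% |
|---|---|---|---|---|
| 250 | 200 | 0 | 0 | 0 |
| 200 | 400 | 0.086 | 0.04 | 0.17 |
| 200 | 800 | 0.250 | 0.13 | 0.50 |
| 176 | 3776 | 0.615 | 0.31 | above 1 |

## 5 Discussion

The obstruction is positivity. A residual correlation is an inner product, so a shared genetic effect can only increase its mean under a common adjustment. The moment estimator uses an indefinite quadratic form, which lets it subtract that effect. When markers outnumber individuals and effects are not very sparse, our results favour giving the graph algorithm a corrected covariance matrix instead of a matrix of residuals.

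Some condition on the number of genes is necessary. With only two genes, one can take $u_1\propto y^1$ and $u_2\propto\{(n+q)I_n-XX^T\}y^2$, which makes $r_{12}$ a rescaled $\tilde\Sigma_{12}$. We do not know whether $p\gg n^2$ is the weakest sufficient condition.

Our lower bounds do not cover first stages that pool expression data across genes, or cutoffs chosen from $Y$. Nor do they cover variants such as PC-stable, which delete edges simultaneously and need not satisfy (T1). The upper bounds use independent Gaussian markers. For sparse effects, a factor $\log^2n$ remains between the graph-recovery bounds in Theorem 2(a) and (c).

## Supplementary material

### S1 Standard facts

Throughout, $\log p=O(\log n)$. Statements made "with high probability" are uniform over the model class. In the lower bounds we condition on any external randomness.

**(F1) Mehler's formula.** Let $(z_i,z_i')$ be independent standard bivariate normal pairs with correlations $\rho_i$. If square-integrable Hilbert-valued maps $F,F'$ have coefficients $F_\alpha,F'_\alpha$ in the orthonormal Hermite basis, then

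$$\mathbf E\langle F(z),F'(z')\rangle=\sum_\alpha\langle F_\alpha,F'_\alpha\rangle\prod_i\rho_i^{\alpha_i}.$$

**(F2)** For $q\ge n$, all $n$ singular values of $X$ lie within $\sqrt n+x$ of $\sqrt q$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). For finite $\phi$, the spectral distribution of $K$ converges to the Marchenko–Pastur law, whose support has left endpoint $\ell$. Hence, for every $\phi$, the $m$th smallest eigenvalue satisfies $\lambda_m(K)\le\ell+o_P(1)$.

**(F3)** Partial correlations are Lipschitz in the entries of a covariance matrix of order at most $d+2$, provided that the entries are bounded and the eigenvalues are at least $\kappa/2$. Indeed, they are smooth on this compact convex set.

**(F4)** If the tests of all relevant triples agree with d-separation, the PC-algorithm returns the true CPDAG.

To see this, suppose that it tests $(j,k,S)$ with $|S|\le d$, and that a proper subset of $S$ separates $j$ and $k$. A minimal such subset gives a relevant triple. Since neighbourhoods only shrink, that triple would have caused deletion earlier, a contradiction. Thus all tests up to order $d$ are relevant.

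Two nonadjacent vertices are separated by the parents of one of them. The skeleton is therefore correct after order $d$, and the search stops. All recorded sets are true separating sets, so the orientation step is correct (Spirtes *et al.*, 2000).

### S2 Proof of Lemma 1

Express $(I+\Lambda)^{-1/2}(y-\mu)$ and $(I+\Lambda)^{-1/2}(y'-\mu)$ in an eigenbasis of $\Lambda$, with eigenvalues $\lambda_i$. Their coordinates form independent standard normal pairs with correlations $(\lambda_i-\theta)/(1+\lambda_i)$. The transformation does not depend on $\theta$, so (F1) gives

$$\mathbf E_\theta\langle F(y),F(y')\rangle=\sum_\alpha\|F_\alpha\|^2\prod_i\Big(\frac{\lambda_i-\theta}{1+\lambda_i}\Big)^{\alpha_i}$$

with the same coefficients for both values of $\theta$. The assumption implies $|\lambda_i-c|\le\lambda_i$ for all $i$. Compare the sums term by term. ∎

O'Donnell *et al.* (2014) use the positivity of such expansions in a similar way to bound locality-sensitive hashing.

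### S3 Proof of Lemma 2

Put $\tau=1-t^2$. For unit vectors, define

$$D(u,u')=1-\langle u,u'\rangle^2,\qquad\psi(u,u')=e^{-D(u,u')/\tau}.$$

*Step 1. For independent, identically distributed unit vectors $u,u'\in\mathbb R^n$,*

$$\mathbf E|\psi-e^{-1}|\ge\frac1{560\,n^2}.\tag{1}$$

If $\mathbf P(D>2\tau)\ge1/2$, the left side is at least $(e^{-1}-e^{-2})/2$, and (1) holds.

Otherwise, there is $u_0$ such that $\mathcal B=\{u:D(u,u_0)\le2\tau\}$ has probability at least $1/2$. Since $\sqrt D=\|uu^T-u'u'^T\|_F/\sqrt2$, the triangle inequality gives $D\le8\tau$ on $\mathcal B\times\mathcal B$.

Condition both vectors to lie in $\mathcal B$, and use the rank argument of Welch (1974). The symmetric kernel

$$\tau-D=\langle u,u'\rangle^2-t^2\|u\|^2\|u'\|^2$$

is bilinear in $uu^T$ and $u'u'^T$. Its integral operator under the conditional law has rank at most $n^2$ and trace $\tau$. Its squared Hilbert–Schmidt norm is therefore at least $\tau^2/n^2$. In other words, the conditional mean of $(D/\tau-1)^2$ is at least $n^{-2}$.

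By convexity, for $0\le x\le8$,

$$|e^{-x}-e^{-1}|\ge\frac{e^{-1}-e^{-8}}7\,|x-1|\ge\frac{(x-1)^2}{140}.$$

The conditioning event has probability at least $1/4$, which proves (1).

*Step 2.* We have $\psi(u,u')=\langle\Phi(u),\Phi(u')\rangle$ for the unit-norm map

$$\Phi(u)=e^{-1/(2\tau)}\bigoplus_{k\ge0}\frac{u^{\otimes2k}}{\sqrt{\tau^kk!}}.$$

Now take $u=f_J(y)$ and $u'=f_{J'}(y')$. Lemma 1 with $F=N^{-1}\sum_j\Phi\circ f_j$ gives $\mathbf E_0\psi\ge\mathbf E_c\psi$.

Let $\eta_0=\mathbf Q_0(|r|>t)$ and $\eta_c=\mathbf Q_c(|r|<t)$. The variable $\psi\in(0,1]$ increases with $|r|$ and equals $e^{-1}$ at $|r|=t$. Hence $\mathbf E_c\psi\ge e^{-1}(1-\eta_c)$, and

$$\mathbf E_0|\psi-e^{-1}|=2\mathbf E_0(\psi-e^{-1})_++e^{-1}-\mathbf E_0\psi\le2\eta_0+\eta_c .$$

Under $\mathbf Q_0$, the vectors $u,u'$ are independent and identically distributed given $g$. Applying (1) conditionally on $g$ completes the proof. ∎

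### S4 Proof of Lemma 3

Matching characteristic functions on an interval is a device from null-distribution estimation (Cai and Jin, 2010; Kotekal and Gao, 2024). We use a compound Poisson version.

Fix a smooth, even, $2\pi$-periodic function $\chi$ that equals $x^2/2$ on $[-1,1]$. Then

$$\chi(x)=\sum_{k\ge1}a_k(1-\cos kx),\qquad \sum_kk^M|a_k|<\infty\ \text{ for every }M.$$

Put $A=1+\sum_kk^2|a_k|$. Let $b$ be compound Poisson, with symmetric jumps $\pm k/T$ at total rate $vT^2\max(a_k,0)$ for each $k$. Define $\zeta$ in the same way using $\max(-a_k,0)$.

The total jump rate of $b$ is at most $AvT^2$. The $M$th cumulant of $Tb$ is at most $\sum_kk^M|a_k|$ in size. These facts give the first two claims.

For $|\omega|\le T$,

$$\frac{\mathbf Ee^{i\omega b}}{\mathbf Ee^{i\omega\zeta}}=\exp\{-vT^2\chi(\omega/T)\}=e^{-v\omega^2/2}.$$

Divide the two variables in the last claim by $\sigma$, and let $\Delta$ be the difference of their densities. Put $L=\sigma T\ge1$. The Fourier transform of $\Delta$ vanishes on $[-L,L]$ and is bounded by $2e^{-\omega^2/2}$. By Plancherel's identity, $\|\Delta\|_2\le e^{-L^2/2}$.

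Since $v\le\sigma^2$, both rescaled variables have second moment at most $A+2$. Thus, for every $R>0$,

$$\|\Delta\|_1\le\sqrt{2R}\,e^{-L^2/2}+2(A+2)R^{-2}.$$

Take $R=e^{L^2/5}$. ∎

### S5 From two genes to many

Draw $p_0=\lfloor p/4\rfloor$ disjoint ordered pairs of genes, successively and uniformly. Give both genes of pair $i$ the coefficient vector $\zeta_i+\gamma_i$. Here the $\zeta_i\in\mathbb R^q$ are fixed and the $\gamma_i\sim N(0,vI_q)$ are independent. All other genes have zero coefficients.

Under hypothesis $H_\theta$, the errors within each pair have correlation $-\theta$, and all other error correlations vanish. The graph is empty under $H_0$ and consists of the $p_0$ pairs under $H_c$.

**Claim.** *Fix $X$ with $c\le2v\lambda_{\min}(XX^T)$, and suppose that $p\ge8/\delta_n$. Every two-stage procedure satisfies*

$$\mathbf P_{H_0}(\hat G\text{ is correct})+\mathbf P_{H_c}(\hat G\text{ is correct})\le1+e^{-p_0\delta_n/4}.\tag{2}$$

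*Proof.* Given the pairing, the pairs are independent. Pair $i$ has law $\mathbf Q_\theta$ with $\mu=X\zeta_i$ and $\Lambda=vXX^T$. Let $\eta_{0,i}=\mathbf Q_0(|r|>t)$ and $\eta_{c,i}=\mathbf Q_c(|r|<t)$ for its residual correlation $r$.

By (T1) and (T2), the two conditional success probabilities are at most $\prod_i(1-\eta_{0,i})$ and $\prod_i(1-\eta_{c,i})$. For $x,x'\in[0,1]$, we have $x+x'\le1+xx'$ and $(1-x)(1-x')\le1-(x+x')/2$. The sum of the two probabilities is therefore at most

$$1+\prod_i\Big(1-\frac{\eta_{0,i}+\eta_{c,i}}2\Big).$$

Given the first $i-1$ pairs, $N\ge p/2$ genes remain. By Lemma 2, the average of $\eta_{0,i}+\eta_{c,i}$ over all $N^2$ ordered choices of labels is at least $\delta_n$. Choices with equal labels contribute at most $2/N\le\delta_n/2$. The average over distinct labels is thus at least $\delta_n/2$.

Taking successive conditional expectations bounds the mean of the product by $(1-\delta_n/4)^{p_0}$. ∎

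Under (C1), the right side of (2) tends to 1.

### S6 Proof of Theorem 1

**(a)** Here $\phi>1$. Choose $h'<h$ with $c<2h'\ell$, and use S5 with $\zeta_i=0$ and $v=h'/q$. By (F2), the condition on $X$ holds with probability tending to 1. A chi-squared tail bound gives $\max_i\|\gamma_i\|^2\le h$ with probability tending to 1.

On the latter event, both hypotheses belong to $\mathcal M(c,h)$. Indeed, the degree is at most 1, and $\lambda_{\min}(\Sigma)\ge1-c\ge\kappa$. A relevant triple either has $S=\emptyset$, or consists of an edge and a set whose errors are independent of both endpoints. In either case $\rho_{jk|S}=\Sigma_{jk}$, $B_{j|S}=B_j$ and $\Sigma_{j|S}=1$.

The random parameters are independent of $X$. Averaging (2) over $X$ therefore gives $2\Pi_n\le1+o(1)$.

**(b)** Choose $U$ as a measurable function of $K$, and let $P$ be the projection onto the column space of $X^TU$. Then

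$$X^TUU^TX\preceq q\lambda_m(K)P.$$

Given $K$, rotation invariance makes $P$ a uniformly random projection of rank at most $m$. For fixed $\beta$ and $\eta>0$, chi-squared bounds give $\|P\beta\|^2\le(1+\eta)(m/q)\|\beta\|^2$, except with probability exponentially small in $m$. There are only polynomially many relevant triples. By (F2) and (C4), with high probability all of them satisfy

$$m^{-1}\|U^TXB_{j|S}\|^2\le\{h\ell+o(1)\}\Sigma_{j|S}.\tag{3}$$

Put $\Gamma=m^{-1}B^TX^TUU^TXB\succeq0$. Its diagonal is bounded, by (3) with $S=\emptyset$. Given $X$, the rows of $U^TE$ are independent $N(0,\Sigma)$. Gaussian and chi-squared bounds then give, with high probability,

$$m^{-1}Y^TUU^TY=\Sigma+\Gamma+O\big(\sqrt{\log p/m}\big)$$

entrywise. By (F3), it suffices to study the partial correlations $\rho'_{jk|S}$ of $\Sigma+\Gamma$.

Fix a relevant triple. Let $V$ and $V'$ be the $2\times2$ conditional covariance matrices of $(j,k)$ given $S$ under $\Sigma$ and $\Sigma+\Gamma$. Schur complements are monotone, so $V'\succeq V$.

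A conditional variance is a minimum over regression coefficients. Using the coefficients that are optimal for $\Sigma$, together with (3), gives $V'_{jj}\le\{1+h\ell+o(1)\}V_{jj}$, and likewise for $k$. Rescale so that $V$ has unit diagonal. Then $\Psi=V'-V$ is positive semidefinite with diagonal at most $h\ell+o(1)$, and

$$\rho'_{jk|S}=\frac{\rho_{jk|S}+\Psi_{jk}}{\sqrt{(1+\Psi_{jj})(1+\Psi_{kk})}},\qquad|\Psi_{jk}|\le\sqrt{\Psi_{jj}\Psi_{kk}}.$$

Consequently,

$$|\rho'_{jk|S}|\le\frac{h\ell}{1+h\ell}+o(1)\quad\text{if }\rho_{jk|S}=0,$$

$$|\rho'_{jk|S}|\ge\frac{c-h\ell}{1+h\ell}-o(1)\quad\text{if }|\rho_{jk|S}|\ge c.$$

When $c>2h\ell$, the stated cutoff lies strictly between the two limits. Apply (F4).

**(c)** With high probability, $Y^TY/n=\Sigma+B^TB+o(1)$ entrywise. Repeat the last part of (b) with $\Gamma=B^TB$ and with $h$ in place of $h\ell$. ∎

### S7 Proof of Theorem 2

**(a)** Apply Lemma 3 with

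$$T^2=L_0n\log n,\qquad v=\frac{s}{2AqT^2},$$

where $L_0$ is a large constant. Use the pairing and errors of S5, but give each pair a common coefficient vector whose entries are independent copies of $b$.

Each vector has more than $s$ nonzero entries with probability at most $e^{-s/6}$. Fix $0<\eta<(1-\nu)/2$. By the moment bounds, all entries of all vectors are at most $n^\eta/T$ in size with probability tending to 1. Their squared norms are then at most $sn^{2\eta}/T^2=o(1)$. Hence both hypotheses lie in $\mathcal M_s(c_n,h)$ with probability tending to 1.

With probability tending to 1, all columns $x^l$ of $X$ have squared norm at most $2n$, and $\lambda_{\min}(K)\ge\ell/2$. Fix such an $X$ and the pairing. The data of one pair form the $2n$-vector

$$\sum_lb_lw_l+\text{noise},\qquad w_l=(x^l,x^l).$$

For large $n$, the noise covariance is at least $I/2\succeq\sigma^2w_lw_l^T$, where $\sigma^2=1/(8n)$. For any one $l$, the noise can thus be written as $\sigma Ww_l$ plus an independent vector. The data then depend on $b_l$ only through $b_l+\sigma W$.

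By Lemma 3, replacing $b_l$ with an independent copy of $\zeta+\sqrt vZ$ changes the law of the data by at most $Cn^{-L_0/24}$ in total variation. Make all the replacements in turn. There are at most $pq$ of them, so the total change is $o(1)$ for large $L_0$.

Conditionally on the $\zeta$'s, the resulting model is that of S5. Its condition holds whenever

$$c_n\le vq\ell=\frac{\ell}{2AL_0}\cdot\frac{s}{n\log n}.$$

Now (2) gives the result.

**(b)** With probability tending to 1, $\|X\|_{\rm op}\le3\sqrt q$ and $\lambda_{\min}(K)\ge\ell/2$. Fix such an $X$, and put

$$\sigma^2=\frac1{9q},\qquad\pi=\frac{s}{2q},\qquad b_0^2=\sigma^2\log(1/\pi).$$

We use the usual sparse prior (Donoho and Johnstone, 1994). The entries of $\beta$ are independent, equal to $\pm b_0$ with probability $\pi/2$ each, and zero otherwise.

First consider estimating $\beta_l$ from $\beta_l+\sigma W_l$, with $W_l$ standard normal. Let $g_0,g_1$ be the densities of $N(0,\sigma^2)$ and $N(b_0,\sigma^2)$. On $(-\infty,b_0]$ we have $g_1/g_0\le\pi^{-1/2}$, and hence $(\pi/2)g_1\le(1-\pi)g_0$. Since $x^2+(x-b_0)^2\ge b_0^2/2$, every estimator has mean squared error at least $\pi b_0^2/8$.

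Next let $y=X\beta+\epsilon$. Write $\epsilon=\sigma XW+\epsilon''$, with independent $W\sim N(0,I_q)$ and $\epsilon''\sim N(0,I-\sigma^2XX^T)$. Then $y$ is a function of $(\beta+\sigma W,\epsilon'')$, and given these variables the entries of $\beta$ are independent. Therefore

$$\mathbf E\operatorname{Cov}(\epsilon\mid y)=\mathbf E\operatorname{Cov}(X\beta\mid y)\succeq\frac{\pi b_0^2}8XX^T\succeq\gamma I,\qquad\gamma=\frac{\pi b_0^2q\ell}{16}\asymp\frac{s\log n}n.$$

Thus $\hat\epsilon=\mathbf E(\epsilon\mid y)$ has covariance at most $(1-\gamma)I$. For any unit vector $u=f(y)$, applying the Cauchy–Schwarz inequality to each coordinate of $u$ gives

$$\|\mathbf E\,u\epsilon^T\|_F^2=\|\mathbf E\,u\hat\epsilon^T\|_F^2\le1-\gamma.\tag{4}$$

Draw $B_1,B_2$ independently from this prior. Let $\Sigma_{12}=\rho\in\{0,1/2\}$, and set all other coefficients and correlations to zero. For $j=1,2$, let $H_j$ be the conditional mean of $u_j$ given its error vector, and let $H_{j,k}$ be its Hermite component of degree $k$.

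We have $\sum_k\|H_{j,k}\|^2\le1$, and (4) says that $\|H_{j,1}\|^2\le1-\gamma$. By (F1),

$$\mathbf E_{\rho=1/2}\,r_{12}-\mathbf E_{\rho=0}\,r_{12}=\sum_{k\ge1}2^{-k}\langle H_{1,k},H_{2,k}\rangle\le\frac12\sum_{j=1}^2\frac{1+\|H_{j,1}\|^2}4\le\frac12-\frac\gamma4 .$$

The two mean absolute errors therefore sum to at least $\gamma/4$. Since $sb_0^2\to0$, the prior mass outside $\mathcal M_s(c,h)$ is at most $2e^{-s/6}=o(\gamma)$. The loss is bounded, so averaging over $X$ proves (b).

**(c)** This is the standard argument of Bickel *et al.* (2009). By Theorem 1 of Raskutti *et al.* (2010), except with probability exponentially small in $n$,

$$\|Xw\|/\sqrt n\ge\tfrac14\|w\|-9\sqrt{\log q/n}\,\|w\|_1\qquad\text{for all }w.$$

Use the objective $\|y^j-X\beta\|^2/(2n)+\lambda\|\beta\|_1$, with $\lambda$ a large multiple of $\sqrt{\log n/n}$. With probability $1-O(1/n)$, all entries of $X^TE/n$ are at most $\lambda/2$ in size. The basic inequality for $\Delta_j=\hat B_j-B_j$ then gives

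$$\|\Delta_j\|_1\le4\sqrt s\,\|\Delta_j\|,\qquad\|X\Delta_j\|^2/n\le3\lambda\sqrt s\,\|\Delta_j\|.$$

Since $s\log q=o(n)$, it follows that $\|\Delta_j\|_1=O(s\lambda)$ and $\|X\Delta_j\|^2/n=O(s\lambda^2)$.

The residual covariance therefore differs entrywise from $E^TE/n$ by $O(s\lambda^2)$. With probability $1-O(1/n)$, the latter differs from $\Sigma$ by $O(\lambda)=o(s\lambda^2)$. As $|r_{jk}|\le1$, the bound in expectation follows. Facts (F3) and (F4) give graph recovery. ∎

### S8 Proof of the Proposition

Let $y=X\beta+\epsilon$ have noise variance $\sigma^2>0$, and put $\tau^2=\sigma^2+\|\beta\|^2$. Then $\|y\|^2\sim\tau^2\chi_n^2$. Given $y$,

$$X^Ty/\|y\|\sim N\big(\|y\|\beta/\tau^2,\ I_q-\beta\beta^T/\tau^2\big).$$

Thus $R=\|X^Ty\|^2/\|y\|^2$ is conditionally distributed as

$$\chi^2_{q-1}+\big(\|y\|\|\beta\|/\tau^2+\sigma Z/\tau\big)^2,$$

with $Z$ an independent standard normal variable. Outside an event of probability $O(n^{-2a-1})$,

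$$\|y\|^2/n=\tau^2\{1+O(\varepsilon_n)\},\qquad (R-q)/n=\|\beta\|^2/\tau^2+O(\varepsilon_n).$$

It follows that

$$n^{-2}y^T\{(n+q)I-XX^T\}y=\frac{\|y\|^2}n\Big(1-\frac{R-q}n\Big)=\sigma^2+O(\tau^2\varepsilon_n).$$

Apply this to every $y^j$ and $y^j+y^k$, for which $\tau^2\le4(1+h)$. A union bound and polarization give $\max_{j,k}|\tilde\Sigma_{jk}-\Sigma_{jk}|=O(\varepsilon_n)$ with high probability. Conclude by (F3) and (F4). ∎
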